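\documentclass{amsart}
\usepackage{amssymb}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\I{\mathcal I}
\def\ii{\underline i}
\def\jj{\underline j}
\def\kk{\underline k}
\def\p{\mathfrak p}
\def\q{\mathfrak q}
\def\cP{\mathcal P}
\def\cK{\mathcal K}
\def\bp{{\bf p}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\begin{document}
\title[The least number of DAGs for the hyper Dirichlet]{The least number of DAGs that characterize the hyper Dirichlet prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Local and global parameter independence for two suitable directed acyclic graphs (DAGs) forces a Dirichlet prior on the saturated multinomial model. On a tree, one DAG per leaf forces the hyper Dirichlet. We ask how many DAGs are needed for an arbitrary connected decomposable graph $G$, and we answer with a min-max theorem. If $G$ is not complete, the least number is the largest size of a set $U$ of vertices in which each $u$ has a set $S_u$ that minimally separates it from every other member of $U$. When the separators of $G$ are distinct, this is the asteroidal number of $G$. Two DAGs suffice exactly for the interval graphs with no repeated separator. An optimal family can be found in polynomial time.

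The same method gives the least size of a separating family in the sense of Massam and Weso\l owski. It also gives, for any set $\cP$ of Markov equivalent DAGs, the least number of DAGs that define the $\cP$-Dirichlet family. The proofs rest on a perfect graph built from the minimal separators of $G$.
\end{abstract}

\maketitle

\section{Introduction}
Priors of Dirichlet type for discrete graphical models are often justified by independence assumptions. Let ${\bf X}=(X_v,\,v\in V)$ be a discrete random vector whose distribution is Markov with respect to a decomposable graph $G$. Each moral directed acyclic graph (DAG) with skeleton $G$ parametrizes the model by the conditional distributions of the variables given the values of their parents. A prior has {\em parameter independence} for the DAG if it makes all these conditional distributions independent. For one DAG this leaves their laws free. For all the moral DAGs together it leaves only the hyper Dirichlet of Dawid and Lauritzen (1993).

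When $G$ is complete, Geiger and Heckerman (1997) showed that two of the $|V|!$ DAGs already force the Dirichlet. They assumed a positive density, and Bobecka and Weso\l owski (2009) removed this assumption for two variables. Massam and Weso\l owski (2016) treated a general family $\cP$ of moral DAGs. They introduced the $\cP$-Dirichlet distributions and characterized them by parameter independence when $\cP$ is {\em separating}. They also gave sufficient conditions on $\cP$ for these distributions to be hyper Dirichlet, and deduced that two DAGs are enough for a chain and one DAG per leaf for a tree. Later characterizations of related laws use either all the moral DAGs (Ko\l odziejek, Weso\l owski and Zeng, 2023) or the leaves of a tree (Gyotoku, Sasada and Weso\l owski, 2026).

This raises a question which, to our knowledge, has not been asked. What is the least number $\kappa(G)$ of moral DAGs for which parameter independence forces the hyper Dirichlet? In other words, what plays the role of the leaves in a general decomposable graph? It is not the simplicial vertices: Example \ref{ex1} has six of them and $\kappa(G)=3$. The known sufficient conditions do not give the answer either: in Example \ref{ex2} they call for at least $|V|-2$ DAGs while $\kappa(G)=2$.

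Our first contribution is an exact answer. Call $U\subset V$ {\em stellar} if for each $u\in U$ there is a set $S_u$ which is a minimal $(u,w)$-separator for every $w\in U\setminus\{u\}$. Let $s(G)$ be the largest size of a stellar set. Theorem \ref{main} states that, for connected $G$ with at least two vertices,
\begin{equation}\label{formula}
\kappa(G)=\max\{2,\,s(G)\}.
\end{equation}
It follows that a characterization by two DAGs, like that of Geiger and Heckerman, exists precisely when $G$ is an interval graph with no repeated separator. Our second contribution is the corresponding formula for separating families (Theorem \ref{sep}) and for arbitrary $\cP$-Dirichlet families, moral or not (Theorem \ref{general}).

Stellar sets generalize the asteroidal triples of Lekkerkerker and Boland (1962) and the asteroidal sets studied by Kloks, Kratsch and M\"uller (1997), who computed the asteroidal number in polynomial time for a class containing the decomposable graphs. The closest combinatorial work we know is that of Lin, McKee and West (1998). They bound the least number of leaves of a clique tree from below by asteroidal sets and from above by chain decompositions. Their lower bound can be strict, whereas \eqref{formula} is an equality.

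Section \ref{prelim} fixes the notation and states the results we borrow. Section \ref{branches} reduces the question to one about orientations of $G$. Section \ref{minmax} proves \eqref{formula} and treats special cases. Section \ref{other} contains the two further formulas, and Section \ref{concl} concludes. Three longer proofs are deferred to the Appendix.

\section{Preliminaries}\label{prelim}
\subsection{Graph theoretical notions}
Unless we say otherwise, $G=(V,E)$ is connected, has $d\ge2$ vertices and is decomposable, that is, it has no chordless cycle of length four or more. Cliques are maximal complete sets. The separators of $G$ are those of a perfect order of the cliques, listed with repetitions (Lauritzen, 1996). We write $G_A$ for the subgraph induced by $A$ and $G-A$ for $G_{V\setminus A}$. The boundary $\partial A$ is the set of vertices outside $A$ with a neighbour in $A$. A nonempty set $A$ is connected if $G_A$ is. A vertex $u$ is simplicial if $\partial\{u\}$ is complete.

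A set $S\subset V\setminus\{u,w\}$ is a {\em minimal $(u,w)$-separator} if it meets every path from $u$ to $w$ and no proper subset of $S$ does. Equivalently, $u$ and $w$ lie in two different components of $G-S$, both with boundary $S$. Dirac (1961) proved that the minimal separators of a decomposable graph are complete, and that such a graph is either complete or has two nonadjacent simplicial vertices.

A DAG is identified with its parent function $\p$. We put $\q_v=\p_v\cup\{v\}$ and $\q(V)=\{\q_v:v\in V\}$. The DAG is moral if every $\p_v$ is complete. Up to Section \ref{gensec}, all DAGs are moral with skeleton $G$. A set $W\subset V$ is {\em closed} in $\p$ if no arrow goes from $W$ to $V\setminus W$, and {\em open} otherwise. Families of DAGs are nonempty, and $D(\cP)$ denotes the directed graph formed by all the arrows of all the members of $\cP$.

A graph is {\em perfect} if the chromatic number of each induced subgraph $H$ equals the largest size $\omega(H)$ of a complete set of $H$. We need three facts.
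\begin{itemize}
\item A graph whose vertex set is the union of two complete sets is perfect. This is K\"onig's matching theorem applied to the complement.
\item A minimal imperfect graph $H$ is connected and has no {\em star cutset} (Chv\'atal, 1985). A star cutset is a nonempty set $Q$ such that $H-Q$ is disconnected and some vertex of $Q$ is adjacent to the rest of $Q$.
\item A perfect graph can be optimally coloured in polynomial time (Gr\"otschel, Lov\'asz and Schrijver, 1981).
\end{itemize}

\subsection{Parameter independence and the hyper Dirichlet}\label{priors}
The variable $X_v$ takes values in a finite set $\I_v$ with $|\I_v|\ge2$. We put $\I_A=\prod_{v\in A}\I_v$ and $\I=\I_V$. A prior is the law of a random table $\bp=(\bp(\ii),\,\ii\in\I)$ of positive cell probabilities. The {\em rows} of $\bp$ in a DAG $\p$ are the random vectors
$$
\big(\P_{\bp}(X_v=m\,|\,{\bf X}_{\p_v}=\kk),\ m\in\I_v\big),\qquad \kk\in\I_{\p_v},\ v\in V.
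$$
We say that $\bp$ has {\em parameter independence} for $\p$ if it is almost surely Markov with respect to $\p$, its rows are mutually independent, and no row is almost surely constant. If each row is also Dirichlet, $\bp$ is {\em $\p$-Dirichlet}. The parameters of the rows of $v$ then form a positive table $\alpha^{\p,v}$ on $\I_{\q_v}$, whose $\p_v$-margin we denote by $\tilde\alpha^{\p,v}$. Parameter independence for a family $\cP$, and the $\cP$-Dirichlet property, mean that the respective property holds for every $\p\in\cP$.

The family $\cP$ is {\em separating} if no vertex has the same parent set in all its members. We use the following result, Theorem 6.1 in the arXiv version of Massam and Weso\l owski (2016).

\begin{theorem}\label{MW}
If $\cP$ is a separating family of moral DAGs with skeleton $G$, every prior with parameter independence for $\cP$ is $\cP$-Dirichlet.
\end{theorem}

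A hyper Dirichlet law is specified by positive tables $\nu^A$ on $\I_A$, one for each complete set $A$, such that $\nu^A$ is the $A$-margin of $\nu^B$ whenever $A\subset B$. For every moral DAG $\p$ it coincides with the $\p$-Dirichlet law having
\begin{equation}\label{hd}
\alpha^{\p,v}=\nu^{\q_v},\qquad v\in V
\end{equation}
(Dawid and Lauritzen, 1993; Massam and Weso\l owski, 2016, Section 4). In particular, all the tables $\alpha^{\p,v}$ have the same total $\nu^\emptyset$.

We shall also need priors with two different totals. For $c>0$, the $\p$-Dirichlet law with constant tables $\alpha^{\p,v}=c/|\I_{\q_v}|$ is the same for all the DAGs of a Markov equivalence class. For moral DAGs this is a case of \eqref{hd}. In general it is the score equivalence of the BDeu prior (Heckerman, Geiger and Chickering, 1995), the scores being the moments of the prior. Let $\bp_1$ and $\bp_2$ be independent with these laws for $c=1$ and $c=2$. For $W\subset V$ put
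\begin{equation}\label{pW}
\bp_W(\ii)=\P_{\bp_1}({\bf X}_{V\setminus W}=\ii_{V\setminus W})\;
\P_{\bp_2}({\bf X}_W=\ii_W\,|\,{\bf X}_{V\setminus W}=\ii_{V\setminus W}).
\end{equation}
Let $\p$ be any DAG of the class in which $W$ is closed. Then the two factors are the products of the conditional probabilities in $\p$ over $v\notin W$ and over $v\in W$. Hence $\bp_W$ is $\p$-Dirichlet, and the total of $\alpha^{\p,v}$ is $2$ for $v\in W$ and $1$ for $v\notin W$.

\section{Branches and characterizing families}\label{branches}
\subsection{The branches of a decomposable graph}
\begin{definition}
A {\em branch} is a connected set $K$ whose boundary is complete. We write $K^\circ$ for the set of vertices of $K$ adjacent to every vertex of $\partial K$. Two sets {\em touch} if they intersect or are joined by an edge. Two branches {\em cross} if they touch and neither contains the other.
\end{definition}

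Noncrossing is the usual compatibility relation for the tubes of a graph; compare Carr and Devadoss (2006). A branch $K$ is a component of $G-\partial K$, so distinct branches with the same boundary do not touch. The only branch with empty boundary is $V$. If $L$ and $L'$ cross, the connected set $L\cup L'$ is larger than $L$, so $\partial L$ meets $L'$. Since $\partial L$ is complete, we obtain
\begin{equation}\label{cross}
\partial L\cap L'\ne\emptyset\qquad\mbox{and}\qquad \partial L\subset L'\cup\partial L'.
\end{equation}

\begin{lemma}\label{basic}
Let $\p$ be a moral DAG.
\begin{itemize}
\item[(a)] A connected set $K$ has exactly one vertex with no parent in $K$, called its {\em source}. Every other vertex of $K$ is reached from the source by a directed path in $K$.
\item[(b)] A closed connected set $K$ with source $t$ is a branch, and $\partial K=\p_t$. Every vertex $t$ is the source of exactly one closed branch, namely the component of $G-\p_t$ containing $t$.
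\item[(c)] Two closed branches do not cross.
\item[(d)] Let $A\neq\emptyset$ be complete. If $A\in\q(V)$, every branch with boundary $A$ is closed. If $A\notin\q(V)$, exactly one branch with boundary $A$ is open.
\end{itemize}
\end{lemma}

\begin{proof}
By morality, if the first edge of a chordless path points forward, then so do all its edges.

(a) By acyclicity, some $t\in K$ has no parent in $K$. The shortest paths from $t$ in $G_K$ are then directed. So every other vertex of $K$ has a parent in $K$.

(b) Clearly $\p_t\subset\partial K$. Let $b\in\partial K$ and take a shortest path from $t$ to $b$ in $K\cup\{b\}$. If it had more than one edge, it would be directed and its last arrow would leave $K$. So $b$ is adjacent to $t$, and $b\to t$ because $K$ is closed. Thus $\partial K=\p_t$, and $K$ is the component of $G-\p_t$ containing $t$. Conversely, for any $t$ this component has source $t$. By (a), an arrow from it to $\p_t$ would close a directed cycle.

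(c) If closed branches $L$ and $L'$ touch, then $L\cup L'$ is connected. If its source lies in $L$, say, (a) gives $L\cup L'\subset L$.

(d) The arrows order $A$ linearly. Let $a$ be the last vertex. Then $A\subset\q_a$, and $A\in\q(V)$ if and only if $A=\q_a$. Let $K$ be a branch with boundary $A$. If $K$ meets $\p_a$, it is open. If not, $a$ is the source of $K\cup\{a\}$. Then every vertex of $K$ is a descendant of every vertex of $A$, and $K$ is closed. Finally, if $\q_a\neq A$, the complete set $\q_a\setminus A$ lies in a single component of $G-A$, and this component has boundary $A$.
\end{proof}

Part (c) has a converse.

\begin{lemma}\label{closing}
For any family of pairwise noncrossing branches there is a moral DAG in which all of them are closed.
\end{lemma}

\begin{proof}
We use induction on the number of vertices, the case of one vertex being trivial. Add $V$ to the family and let $K$ be a minimal member. Since $\partial K$ is complete, Dirac's theorem gives a vertex $u\in K$ which is simplicial in $G_{K\cup\partial K}$, hence in $G$. Removing a simplicial vertex from a connected set leaves it connected or empty. So $G-\{u\}$ is connected, and the nonempty sets $L\setminus\{u\}$, for $L$ in the family, are pairwise noncrossing branches of it. Take a moral DAG on $G-\{u\}$ in which they are closed, and direct all the edges at $u$ towards $u$. The result is a moral DAG. A member $L$ can be open in it only if $u\in\partial L$. But then $L$ touches $K$ and does not contain it, so $L\subsetneq K$, contrary to the choice of $K$.
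\end{proof}

\begin{lemma}\label{apex}
For every branch $K$, the set $K^\circ$ is nonempty and connected.
\end{lemma}

\begin{proof}
By Lemma \ref{closing}, $K$ is closed in some DAG. Its source in that DAG belongs to $K^\circ$ by Lemma \ref{basic}(b). Now join two vertices of $K^\circ$ by a shortest path in $K$. Each $b\in\partial K$ is adjacent to both ends. If $b$ missed an inner vertex, it would form a chordless cycle of length at least four with a stretch of the path. So the path lies in $K^\circ$.
\end{proof}

The last tool is the reversal of a covered arrow, due to Chickering (1995).

\begin{lemma}\label{flip}
Let $\p$ be a moral DAG with $\p_t=\q_a$. Reversing $a\to t$ gives a moral DAG $\p'$ with $\q'(V)\supset\q(V)\setminus\{\q_a\}$.
\end{lemma}

\begin{proof}
Any other directed path from $a$ to $t$ would enter $t$ from a parent of $a$, which is impossible. So $\p'$ is acyclic. The only new parent sets are $\p'_t=\p_a$ and $\p'_a=\p_a\cup\{t\}$. Both lie in the complete set $\q_t$, and $\q'_a=\q_t$.
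\end{proof}

\subsection{Characterizing families}
\begin{definition}
A family $\cP$ is {\em characterizing} if every prior with parameter independence for $\cP$ is hyper Dirichlet. We denote by $\kappa(G)$ the least size of a characterizing family.
\end{definition}

The next proposition turns the computation of $\kappa(G)$ into a covering problem. It shows in particular that $\kappa(G)$ does not depend on the sets $\I_v$.

\begin{proposition}\label{crit}
The following are equivalent:
\begin{itemize}
\item[(i)] $\cP$ is characterizing;
\item[(ii)] every $\cP$-Dirichlet law is hyper Dirichlet;
\item[(iii)] $D(\cP)$ is strongly connected;
\item[(iv)] every branch other than $V$ is open in some member of $\cP$.
\end{itemize}
\end{proposition}

The proof, in Section \ref{pfcrit}, combines Theorem \ref{MW} with a comparison of second moments.

\begin{example}\label{ex1}
Take two triangles $\{0,1,2\}$ and $\{0,3,4\}$. For each of their six edges $\{i,j\}$, add a vertex $x_{ij}$ adjacent to $i$ and $j$. This graph appears in Lin, McKee and West (1998), who show that each of its clique trees has at least four leaves. Consider three orders of the vertices beginning with
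$$
(x_{12},1,2,0,x_{03},3,4),\qquad (x_{34},3,4,0,x_{01},1,2),\qquad (0,x_{02},2,1,x_{04},4,3).
$$
Directing the edges from earlier to later vertices gives three moral DAGs. Their union contains the cycles $0\to1\to2\to0$ and $0\to3\to4\to0$, and each $x_{ij}$ has both an incoming and an outgoing arrow in it. So these three DAGs form a characterizing family.
\end{example}

\section{The least size of a characterizing family}\label{minmax}
\subsection{Opposed sides}
We first describe pairs of branches that cannot be open in the same DAG.

\begin{definition}
A {\em counterpart} of a branch $K$ is another branch with the same boundary. A branch that has a counterpart is a {\em side}, and $K^*$ denotes the union of its counterparts. Two sides $K$ and $K'$ are {\em opposed} if
$$
K'\subset K^*\qquad\mbox{and}\qquad K\subset K'^*.
$$
The graph $\Gamma(G)$ has the sides as vertices and the opposed pairs as edges. For sides $K$ and $K'$, we write $K\prec K'$ if $K^*\subset K'^*$ and $\partial K$ meets $K'^*$.
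\end{definition}

The set $K^*$ is disjoint from $K\cup\partial K$. It follows that $\prec$ is a strict partial order and that comparable sides are never opposed.

Suppose that a nonempty complete set $A$, not a clique, is the boundary of $m$ branches. By Lemma \ref{basic}(b) and (d), in any moral DAG it occurs $m-1$ more times among the $\p_v$ than among the $\q_v$. If we number the vertices along a perfect order of the cliques, this excess is the number of occurrences of $A$ as a separator. Thus a separator occurring $n$ times is the boundary of exactly $n+1$ sides, every side arises in this way, and $\Gamma(G)$ has fewer than $2d$ vertices.

\begin{lemma}\label{opp}
Let $K$ and $K'$ be distinct sides.
\begin{itemize}
\item[(a)] They are opposed if and only if $\partial K=\partial K'$ or a counterpart of $K$ crosses a counterpart of $K'$.
\item[(b)] If they are opposed, they are not both open in any moral DAG.
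\item[(c)] If they are not opposed and $K^*$ touches $K'^*$, then $K\prec K'$ or $K'\prec K$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $S=\partial K$ and $S'=\partial K'$.

(a) If $S=S'$, the sides are clearly opposed. Suppose that counterparts $L$ of $K$ and $L'$ of $K'$ cross. By \eqref{cross}, $S$ meets $L'$ and $S'\subset L\cup S$. So the connected set $K$ avoids $S'$ and has a neighbour in $L'$. Since $L'$ is a component of $G-S'$, we get $K\subset L'$. By symmetry, $K'\subset L$.

Conversely, let the sides be opposed with $S\ne S'$, and say $b\in S\setminus S'$. Since $K$ and $K'$ are connected, there are counterparts $L$ of $K$ and $L'$ of $K'$ with $K'\subset L$ and $K\subset L'$. These are not nested, because $K\cap L=K'\cap L'=\emptyset$. The vertex $b$ has a neighbour in $K\subset L'$ and is not in $S'$, so $b\in L'$. It also has a neighbour in $L$. Hence $L$ and $L'$ cross.

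(b) If both were open, Lemma \ref{basic}(d) would show that $S\neq S'$ and that all their counterparts are closed. By (a), two of these cross, contradicting Lemma \ref{basic}(c).

(c) Let counterparts $L$ of $K$ and $L'$ of $K'$ touch. By (a), they are distinct and do not cross, so we may assume $L\subsetneq L'$. Being connected, $L'$ contains a vertex $b$ of $\partial L=S$. Every counterpart of $K$ has $b$ in its boundary, so it touches $L'$ without containing it. By (a), it is contained in $L'$. Thus $K\prec K'$.
\end{proof}

Part (b) bounds $\kappa(G)$ from below by the chromatic number of $\Gamma(G)$. The next theorem evaluates this number.

\begin{theorem}\label{perfect}
The graph $\Gamma(G)$ is perfect.
\end{theorem}

\begin{proof}
We use two properties of the order $\prec$.
\begin{itemize}
\item[(P1)] Two distinct sides opposed to the same side are either opposed or comparable.
\item[(P2)] If $K\prec M$, and $K'$ is opposed to $K$ but not to $M$, then $K'\prec M$.
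\end{itemize}
If $K$ and $K'$ are both opposed to $M$, then $M\subset K^*\cap K'^*$, so (P1) follows from Lemma \ref{opp}(c). In (P2) we have $K'\ne M$, since $M$ is not opposed to $K$. A vertex of $\partial K\cap M^*$ has a neighbour in $K\subset K'^*$. So $M^*$ touches $K'^*$, and $M$ and $K'$ are comparable. Now $K'\subset K^*\subset M^*$ while $K'\cap K'^*=\emptyset$. This excludes $M\prec K'$ and proves (P2).

Suppose that $H$ is a minimal imperfect induced subgraph of $\Gamma(G)$. Let $Q$ be the set of vertices $M$ of $H$ such that $K\prec M$ for some vertex $K$ of $H$. Fix $M\in Q$. Since $H$ has no star cutset, deleting $M$ and its neighbours from $H$ leaves a connected graph. This graph contains a side $K\prec M$, so by (P2) all its vertices precede $M$. Two nonadjacent members of $Q$ would therefore precede each other. Hence $Q$ is complete in $H$.

No two vertices of $H-Q$ are comparable. By (P1), any two of them with a common neighbour are adjacent, so each component of $H-Q$ is complete. There is at most one such component, because $H$ is connected and $Q$ is not a star cutset. Thus $H$ is covered by two complete sets and is perfect, a contradiction.
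\end{proof}

\subsection{The min-max formula}
The next proposition turns a colouring of $\Gamma(G)$ into a family of DAGs. The branches that are not sides, of which there may be exponentially many, cost no additional DAG.

\begin{proposition}\label{build}
Let $k\ge2$, and let $\cK_1,\ldots,\cK_k$ be sets of sides, possibly empty, none of which contains an opposed pair. There are moral DAGs $\p^1,\ldots,\p^k$ such that each of the following branches is open in at least one of them:
\begin{itemize}
\item every side in $\cK_1\cup\cdots\cup\cK_k$;
\item every branch other than $V$ that is not a side.
\end{itemize}
These DAGs can be computed in polynomial time.
\end{proposition}

The construction is carried out in Section \ref{pfbuild}. We can now prove the main result.

\begin{theorem}\label{main}
For every connected decomposable graph $G$ with at least two vertices,
$$
\kappa(G)=\max\{2,\,\omega(\Gamma(G))\}=\max\{2,\,s(G)\},
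$$
where $s(G)$ is the largest size of a stellar set. A characterizing family of size $\kappa(G)$ can be computed in polynomial time.
\end{theorem}

\begin{proof}
A single DAG is not strongly connected, so $\kappa(G)\ge2$ by Proposition \ref{crit}. By the same proposition and Lemma \ref{opp}(b), $\kappa(G)\ge\omega(\Gamma(G))$. Conversely, Theorem \ref{perfect} gives a colouring of $\Gamma(G)$ with $k=\max\{2,\omega(\Gamma(G))\}$ colours. Applying Proposition \ref{build} to the colour classes, we obtain $k$ DAGs that satisfy condition (iv) of Proposition \ref{crit}. Both steps take polynomial time.

It remains to compare $\omega(\Gamma(G))$ with $s(G)$. Given pairwise opposed sides, choose one vertex $u$ in each and let $S_u$ be the boundary of its side. The chosen vertices form a stellar set. So $s(G)\ge\omega(\Gamma(G))$.

Now let $U$ be stellar with $|U|\ge3$. For $u\in U$, let $K_u$ be the component of $G-S_u$ containing $u$. It is a side with boundary $S_u$, and $U\setminus\{u\}\subset K_u^*$. Take distinct $u,w\in U$. The sets $K_u$ and $K_w$ are not nested, since $w\notin K_u$ and $u\notin K_w$. If they crossed, \eqref{cross} would give
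$$
\partial(K_u\cup K_w)\subset S_u\setminus K_w\subsetneq S_u .
$$
A third vertex $z\in U$ lies outside $K_u\cup K_w\cup S_u$, so a proper subset of $S_u$ would separate $u$ from $z$. This contradicts the minimality of $S_u$. Hence $K_u$ and $K_w$ do not touch. The connected set $K_w$ then avoids $S_u$ and contains $w\in K_u^*$, so $K_w\subset K_u^*$. The sides $K_u$, $u\in U$, are therefore pairwise opposed.
\end{proof}

Any two nonadjacent vertices form a stellar set, so $\kappa(G)=s(G)$ unless $G$ is complete.

\subsubsection{Example \ref{ex1} continued}
The set $\{x_{01},x_{02},x_{12}\}$ is stellar, with $S_{x_{ij}}=\{i,j\}$. So the three DAGs found above are optimal.

\subsection{Special cases}
\subsubsection{The tree}
In a tree with $d\ge3$ the leaves form a stellar set, $S_u$ consisting of the neighbour of $u$. So the family of DAGs rooted at the leaves, used by Massam and Weso\l owski, has the least possible size.

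\subsubsection{Distinct separators and the asteroidal number}
A set $U$ is {\em asteroidal} if, for each $u\in U$, the set $U\setminus\{u\}$ lies in one component of $G-(\{u\}\cup\partial\{u\})$. The asteroidal number $\mathrm{an}(G)$ is the largest size of such a set.

\begin{corollary}\label{aster}
We have $\kappa(G)\ge\max\{2,\mathrm{an}(G)\}$, with equality if no separator of $G$ is repeated.
\end{corollary}

\begin{proof}
Let $U$ be asteroidal with $|U|\geq2$. For $u\in U$, let $L$ be the component in the definition and put $S_u=\partial L\subset\partial\{u\}$. Both $L$ and the component of $G-S_u$ containing $u$ have boundary $S_u$. So $U$ is stellar. Conversely, if no separator is repeated, each side has exactly one counterpart. For a stellar set $U$, in the notation of the preceding proof, $K_u^*$ is then connected. It contains $U\setminus\{u\}$ and avoids $u$ and its neighbours. So $U$ is asteroidal.
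\end{proof}

\subsubsection{Characterizations by two DAGs}
\begin{corollary}\label{two}
The hyper Dirichlet on $G$ is characterized by parameter independence for some pair of DAGs if and only if $G$ is an interval graph with no repeated separator.
\end{corollary}

\begin{proof}
A repeated separator is the boundary of at least three sides, which are pairwise opposed. If there is no such separator, Corollary \ref{aster} shows that $\kappa(G)=2$ exactly when $G$ has no asteroidal set of size three. By Lekkerkerker and Boland (1962), the decomposable graphs with this property are the interval graphs.
\end{proof}

\begin{example}\label{ex2}
Let the vertex $0$ be adjacent to every vertex of a path $1,\ldots,n$, $n\ge2$, and to one further vertex $z$. The separator $\{0\}$ occurs once and lies in all $n$ cliques. The sufficient condition of Massam and Weso\l owski (2016, Theorem 6.2) attaches one perfect order of the cliques to each DAG. It asks that each separator be paired, in one of these orders, with each clique containing it. It therefore needs at least $n=d-2$ DAGs. By Corollary \ref{two}, two suffice. One such pair is given by the orders
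$$
(z,0,1,2,\ldots,n)\qquad\mbox{and}\qquad(n,0,n-1,\ldots,1,z),
$$
whose union contains the closed walk $z\to0\to1\to\cdots\to n\to0\to z$.
\end{example}

\subsubsection{The complete graph with a prescribed list of DAGs}
The freedom to choose the DAGs is essential to the algorithmic part of Theorem \ref{main}.

\begin{proposition}
Given a list of DAGs on a complete graph and an integer $k$, it is NP-complete to decide whether the list contains a characterizing family of size at most $k$.
\end{proposition}

\begin{proof}
The problem is in NP by Proposition \ref{crit}. For $J\subsetneq\{1,\ldots,d-1\}$, cut the sequence $1,\ldots,d$ after each $j\notin J$ and reverse each piece. Let $\p^J$ be the complete DAG with the resulting order. It contains $1\to d$, and it contains $j+1\to j$ for $j\in J$. For $j\notin J$, the set $\{j+1,\ldots,d\}$ is closed in it. So a family of such DAGs has a strongly connected union if and only if its sets $J$ cover $\{1,\ldots,d-1\}$. This is the set cover problem, which is NP-complete (Karp, 1972).
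\end{proof}

\section{Separating families and the $\cP$-Dirichlet}\label{other}
\subsection{The least size of a separating family}
If we only want the rows to be Dirichlet, Theorem \ref{MW} asks for a separating family. Call a side $K$ {\em pointed} if $|K^\circ|=1$.

\begin{theorem}\label{sep}
The least size of a separating family is $\max\{2,\omega_0\}$, where $\omega_0$ is the largest number of pairwise opposed pointed sides.
\end{theorem}

\begin{proof}
A separating family has at least two members. If a pointed side $K$ is closed in a DAG, the unique vertex of $K^\circ$ has parent set $\partial K$, by Lemma \ref{basic}(b). So each pointed side is open in some member of a separating family, and Lemma \ref{opp}(b) gives the lower bound.

By Theorem \ref{perfect}, the subgraph of $\Gamma(G)$ induced by the pointed sides can be coloured with $k=\max\{2,\omega_0\}$ colours. Let $\p^1,\ldots,\p^k$ be given by Proposition \ref{build}. Suppose that a vertex $v$ has the same parent set $A$ in all of them. The component $K$ of $G-A$ containing $v$ is then a branch closed in all of them. So it is either $V$ or a side that is not pointed, and in both cases $|K^\circ|\ge2$. By Lemma \ref{apex}, $v$ has a neighbour $w\in K^\circ$.

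The component of $G-\q^1_v$ containing $w$ has boundary $\q^1_v=A\cup\{v\}$. By Lemma \ref{basic}(d) and (b), it is closed in $\p^1$ and its source $t$ satisfies $\p^1_t=\q^1_v$. As $t\notin A$, the arrow $v\to t$ belongs to all $k$ DAGs. Reverse it in $\p^1$, using Lemma \ref{flip}. The union of the DAGs gains an arrow and loses none, so the conclusion of Proposition \ref{build} still holds. After at most $|E|$ such steps the family is separating.
\end{proof}

For example, if $G$ consists of $m\ge2$ triangles sharing one vertex, there are $m$ sides. They are pairwise opposed and none is pointed. Two DAGs then suffice to force Dirichlet rows, but $m$ are needed to force the hyper Dirichlet.

\subsection{The number of DAGs that define a $\cP$-Dirichlet family}\label{gensec}
Now let $\cP$ be any family of Markov equivalent DAGs. They need not be moral, and their skeleton $G$ need not be connected or decomposable. We call the strongly connected components of $D(\cP)$ the {\em blocks} of $\cP$. For a graph with one vertex we put $\kappa=1$.

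\begin{theorem}\label{general}
For each block $T$ of $\cP$, the graph $G_T$ is connected and decomposable. Consider the families $\cP'$ in the same Markov equivalence class for which the $\cP'$-Dirichlet laws are exactly the $\cP$-Dirichlet laws. Their least size is
$$
\max_T\,\kappa(G_T),
$$
where $T$ runs over the blocks of $\cP$. This is also the least size of a family $\cP'$ in the class for which parameter independence is equivalent to parameter independence for $\cP$.
\end{theorem}

We prove this in Section \ref{pfgen}. When $\cP$ is a whole equivalence class, the blocks are the chain components of its essential graph. Theorems \ref{main} and \ref{general} then give the least number of DAGs for which parameter independence must be assumed in order to hold throughout the class.

\section{Conclusion}\label{concl}
The two DAGs of Geiger and Heckerman and the leaf-rooted DAGs of Massam and Weso\l owski are instances of one formula. Beyond the need for two DAGs, the only obstruction to a small characterizing family is a large stellar set. The same perfect graph $\Gamma(G)$ governs separating families and, block by block, every $\cP$-Dirichlet family.

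One variant remains open. The optimal family in Theorem \ref{general} keeps all the arrows between blocks, but it may reverse an arrow inside a block even if all the members of $\cP$ share it. We do not know the minimum, or its complexity, when a prescribed set of such arrows must appear in every DAG.

\vspace{5mm}
{\small
\noindent{\bf References}
\begin{enumerate}
\item {\sc Andersson, S.A., Madigan, D., Perlman, M.D.}, A characterization of Markov equivalence classes for acyclic digraphs. {\em Ann. Statist.} {\bf 25} (1997), 505-541.
\item {\sc Bobecka, K., Weso\l owski, J.}, Moments approach to characterizations of Dirichlet tables through neutralities. {\em Publ. Math. Debrecen} {\bf 74} (2009), 321-339.
\item {\sc Carr, M., Devadoss, S.L.}, Coxeter complexes and graph-associahedra. {\em Topology Appl.} {\bf 153} (2006), 2155-2168.
\item {\sc Castelo, R., Perlman, M.D.}, Learning essential graph Markov models from data. In: {\em Advances in Bayesian Networks}, Springer, 2004, 255-269.
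\item {\sc Chickering, D.M.}, A transformational characterization of equivalent Bayesian network structures. In: {\em Proc. 11th Conf. on Uncertainty in Artificial Intelligence}, 1995, 87-98.
\item {\sc Chv\'atal, V.}, Star-cutsets and perfect graphs. {\em J. Combin. Theory Ser. B} {\bf 39} (1985), 189-199.
\item {\sc Dawid, A.P., Lauritzen, S.L.}, Hyper Markov laws in the statistical analysis of decomposable graphical models. {\em Ann. Statist.} {\bf 21} (1993), 1272-1317.
\item {\sc Dirac, G.A.}, On rigid circuit graphs. {\em Abh. Math. Sem. Univ. Hamburg} {\bf 25} (1961), 71-76.
\item {\sc Geiger, D., Heckerman, D.}, A characterization of the Dirichlet distribution through global and local parameter independence. {\em Ann. Statist.} {\bf 25} (1997), 1344-1369.
\item {\sc Gr\"otschel, M., Lov\'asz, L., Schrijver, A.}, The ellipsoid method and its consequences in combinatorial optimization. {\em Combinatorica} {\bf 1} (1981), 169-197.
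\item {\sc Gyotoku, Y., Sasada, M., Weso\l owski, J.}, Independence properties for tree beta models. arXiv:2609.15199 (2026).
\item {\sc Heckerman, D., Geiger, D., Chickering, D.M.}, Learning Bayesian networks: the combination of knowledge and statistical data. {\em Machine Learn.} {\bf 20} (1995), 197-243.
\item {\sc Karp, R.M.}, Reducibility among combinatorial problems. In: {\em Complexity of Computer Computations}, Plenum, 1972, 85-103.
\item {\sc Kloks, T., Kratsch, D., M\"uller, H.}, Asteroidal sets in graphs. {\em Lecture Notes in Comput. Sci.} {\bf 1335} (1997), 229-241.
\item {\sc Ko\l odziejek, B., Weso\l owski, J., Zeng, X.}, Discrete parametric graphical models with Dirichlet type priors. arXiv:2301.06058 (2023).
\item {\sc Lauritzen, S.L.}, {\em Graphical Models}. Oxford Univ. Press, 1996.
\item {\sc Lekkerkerker, C.G., Boland, J.C.}, Representation of a finite graph by a set of intervals on the real line. {\em Fund. Math.} {\bf 51} (1962), 45-64.
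\item {\sc Lin, I.-J., McKee, T.A., West, D.B.}, The leafage of a chordal graph. {\em Discuss. Math. Graph Theory} {\bf 18} (1998), 23-48.
\item {\sc Massam, H., Weso\l owski, J.}, A new prior for discrete DAG models with a restricted set of directions. {\em Ann. Statist.} {\bf 44} (2016), 1010-1037. Statements are quoted from arXiv:1412.0972.
\item {\sc Verma, T., Pearl, J.}, Equivalence and synthesis of causal models. In: {\em Proc. 6th Conf. on Uncertainty in Artificial Intelligence}, 1990.
\end{enumerate}}

\section{Appendix}
\subsection{Proof of Proposition \ref{crit}}\label{pfcrit}
The implications (i)$\Rightarrow$(ii) and (iii)$\Rightarrow$(iv) are immediate.

Suppose that (iii) fails. Then $D(\cP)$ has a strongly connected component $W\ne V$ with no outgoing arrow. The set $W$ is connected and closed in every member of $\cP$. By Lemma \ref{basic}(b) it is a branch, so (iv) fails. The table $\bp_W$ of \eqref{pW} is $\cP$-Dirichlet with two different totals, so (ii) fails as well. It remains to prove that the equivalent conditions (iii) and (iv) imply (i). We do this in three steps.

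\medskip
{\bf (a)} {\em The family is separating.} Suppose that $v$ has the same parent set in every member. By Lemma \ref{basic}(b), the closed branch $K$ with source $v$ is the same in every member. The set $K\setminus\{v\}$ is closed in every member too. Since $d\ge2$, one of these two sets is nonempty and different from $V$, contrary to (iii). So $\cP$ is separating. By Theorem \ref{MW}, a table $\bp$ with parameter independence for $\cP$ is $\cP$-Dirichlet.

\medskip
{\bf (b)} {\em Second moments.} Let $g(x)=\log(1+1/x)$, which is injective on $(0,\infty)$. If $(Y_m)$ is Dirichlet with parameters $(a_m)$ of sum $a$, then
$$
\log\frac{\E\,Y_mY_n}{\E\,Y_m\;\E\,Y_n}={\bf 1}_{\{m=n\}}\,g(a_m)-g(a).
$$
Take two cells $\ii,\jj$ and let $B=\{v:i_v=j_v\}$. For each $\p\in\cP$, independence of the rows gives
$$
\log\frac{\E\,\bp(\ii)\bp(\jj)}{\E\,\bp(\ii)\;\E\,\bp(\jj)}
=\sum_{v:\,\q_v\subset B}g\big(\alpha^{\p,v}(\ii_{\q_v})\big)-\sum_{v:\,\p_v\subset B}g\big(\tilde\alpha^{\p,v}(\ii_{\p_v})\big).
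$$
The left-hand side does not depend on $\p$. For fixed $\ii$, every $B\subset V$ arises from some $\jj$, because $|\I_v|\ge2$. By M\"obius inversion in $B$, for every $A\subset V$ the table
\begin{equation}\label{cA}
c_A=\sum_{v:\,\q_v=A}g(\alpha^{\p,v})-\sum_{v:\,\p_v=A}g(\tilde\alpha^{\p,v})
\end{equation}
on $\I_A$ is the same for all $\p\in\cP$. Here $g$ acts entrywise, and the first sum has at most one term.

\medskip
{\bf (c)} {\em Construction of the tables $\nu^A$.} By downward induction on $|A|$, we define for each complete set $A$ a positive table $\nu^A$ such that
\begin{itemize}
\item[(H1)] $\nu^A$ is the $A$-margin of $\nu^B$ for every complete $B\supset A$;
\item[(H2)] $\alpha^{\p,v}=\nu^A$ whenever $\p\in\cP$ and $\q_v=A$.
\end{itemize}
By \eqref{hd}, this will show that $\bp$ is hyper Dirichlet.

Let $A$ be a clique. It is not a parent set, and by Lemma \ref{apex} it is not the boundary of a branch. By Lemma \ref{basic}(d), each $\p\in\cP$ has a vertex $v$ with $\q_v=A$. Then \eqref{cA} reads $c_A=g(\alpha^{\p,v})$. So this table $\alpha^{\p,v}$ does not depend on $\p$, and we call it $\nu^A$.

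Now let $A$ be complete but not a clique, and let $K_1,\ldots,K_m$ be the branches with boundary $A$. For $t\notin A$, the set $A\cup\{t\}$ is complete exactly when $t$ lies in some $K_j^\circ$. In particular $m\geq1$. If $t,t'\in K_j^\circ$ are adjacent, then $\nu^{A\cup\{t\}}$ and $\nu^{A\cup\{t'\}}$ are margins of $\nu^{A\cup\{t,t'\}}$, so they have the same $A$-margin. Since $K_j^\circ$ is connected, all the tables $\nu^{A\cup\{t\}}$, $t\in K_j^\circ$, have a common $A$-margin $\mu_j$. If $A=\emptyset$, then $m=1$ and we put $\nu^\emptyset=\mu_1$.

Suppose $A\ne\emptyset$ and let $\p\in\cP$. By Lemma \ref{basic}(b), the vertices with parent set $A$ are the sources of those $K_j$ that are closed in $\p$. If $t$ is the source of such a $K_j$, then $\q_t=A\cup\{t\}$, and (H2) for this set gives $\tilde\alpha^{\p,t}=\mu_j$. From \eqref{cA} and Lemma \ref{basic}(d) we obtain
$$
c_A+\sum_{l=1}^m g(\mu_l)=
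\begin{cases}
g(\alpha^{\p,v})&\mbox{if }\q_v=A,\\
g(\mu_j)&\mbox{if $K_j$ is open in }\p.
\end{cases}
$$
The left-hand side does not depend on $\p$, and by (iv) each $K_j$ is open in some member of $\cP$. Hence $\mu_1=\cdots=\mu_m$, and this table equals $\alpha^{\p,v}$ whenever $\q_v=A$. Taking it as $\nu^A$ gives (H1) and (H2). \qed

\subsection{Proof of Proposition \ref{build}}\label{pfbuild}
We start from DAGs in which the counterparts of the given sides are closed, and then reverse one covered arrow at a time.

\medskip
{\bf (a)} {\em The initial DAGs.} Fix $j$. Distinct counterparts of one side do not touch. By Lemma \ref{opp}(a), distinct sides in $\cK_j$ have distinct boundaries and their counterparts do not cross. Lemma \ref{closing} therefore gives a moral DAG $\p^j$ in which all the counterparts of all the sides in $\cK_j$ are closed.

At any stage, call a branch other than $V$ {\em stuck} if it is closed in all $k$ current DAGs. We shall maintain the following property for every $j$:
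\begin{equation}\label{inv}
\mbox{if $K\in\cK_j$ is stuck, then }\partial K\in\q^j(V).
\end{equation}
It holds initially by Lemma \ref{basic}(d), since all the branches with boundary $\partial K$ are then closed in $\p^j$.

\medskip
{\bf (b)} {\em One reversal.} Suppose that $K$ is stuck and that $\partial K=\q^j_a$ for some $j$ and $a$. The source $t$ of $K$ in $\p^j$ has $\p^j_t=\q^j_a$, so by Lemma \ref{flip} we may reverse $a\to t$ in $\p^j$. Since $K$ was stuck, this arrow belonged to all $k\ge2$ DAGs. Their union therefore keeps $a\to t$ and gains $t\to a$. Being stuck depends only on the union. So $K$ is no longer stuck, and no branch becomes stuck.

\medskip
{\bf (c)} {\em The given sides.} As long as some $\cK_j$ contains a stuck side $K$, apply (b) to $K$ and $\p^j$, which \eqref{inv} allows. The only set lost from $\q^j(V)$ is $\partial K$, and it is not the boundary of another side in $\cK_j$. The other DAGs are unchanged. So \eqref{inv} is preserved. Each step adds an arrow to the union, so the process stops, and then no side in $\cK_1\cup\cdots\cup\cK_k$ is stuck.

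\medskip
{\bf (d)} {\em The branches that are not sides.} Let $K$ be a stuck branch that is not a side. It is the only branch with boundary $\partial K$, and it is closed in $\p^1$. By Lemma \ref{basic}(d), $\partial K\in\q^1(V)$, so (b) applies with $j=1$. Repeat until no such branch is left. The resulting DAGs have the required properties.

\medskip
The proof of Lemma \ref{closing} builds each initial DAG in $d$ elimination steps. There are at most $|E|$ reversals in all. At each stage, the stuck branches are among the $d$ closed branches of $\p^1$, which Lemma \ref{basic}(b) lists explicitly. The construction therefore takes polynomial time. \qed

\subsection{Proof of Theorem \ref{general}}\label{pfgen}
An immorality is a pair of arrows $a\to b\leftarrow c$ with $a$ and $c$ distinct and nonadjacent. Two DAGs are Markov equivalent if and only if they have the same skeleton and the same immoralities (Verma and Pearl, 1990). The essential graph of a class is a chain graph (Andersson, Madigan and Perlman, 1997). This means that an arrow shared by all the DAGs of the class lies on no directed cycle of their union.

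\medskip
{\bf (a)} {\em The blocks.} By these two facts, each arrow of an immorality joins two different blocks. So the restrictions of the members of $\cP$ to a block $T$ are moral, and their union is strongly connected. In particular, $G_T$ is decomposable and connected. An edge between two blocks has the same direction in all the members, and these directions order the blocks acyclically.

Let $a\notin T$ be a parent of $b\in T$, and let $c\to b$ be an arrow of some member, with $c\in T$. This arrow is not part of an immorality, so $a$ and $c$ are adjacent. An arrow $c\to a$ would put $a$ in $T$, so $a\to c$. Following arrows backwards inside $T$, we see that $a$ is a parent of every vertex of $T$. There is thus a set $\pi_T$, disjoint from $T$, with
$$
\p_v=\pi_T\cup(\p_v\cap T),\qquad v\in T,\ \p\in\cP.
$$

\medskip
{\bf (b)} {\em Reduction to the blocks.} Let $\bp^T_{\kk}$ be the table of conditional probabilities of ${\bf X}_T$ given ${\bf X}_{\pi_T}=\kk$. By (a), $\bp$ is Markov with respect to $\p\in\cP$ if and only if
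\begin{equation}\label{blockfac}
\bp(\ii)=\prod_T\bp^T_{\ii_{\pi_T}}(\ii_T),\qquad\ii\in\I,
\end{equation}
and each $\bp^T_{\kk}$ is Markov with respect to the restriction of $\p$ to $T$. The rows of these tables are then exactly the rows of $\bp$. We apply Proposition \ref{crit} to each table with $|T|\ge2$. It follows that $\bp$ has parameter independence for $\cP$ if and only if
\begin{itemize}
\item \eqref{blockfac} holds and all the tables $\bp^T_{\kk}$ are mutually independent;
\item each $\bp^T_{\kk}$ is hyper Dirichlet on $G_T$ if $|T|\ge2$, and is not almost surely constant if $|T|=1$.
\end{itemize}
It is $\cP$-Dirichlet if and only if, in addition, the tables with $|T|=1$ are Dirichlet. (Priors of this product form were used for essential graphs by Castelo and Perlman, 2004.) Both classes of laws thus depend only on the blocks and on the arrows between them.

\medskip
{\bf (c)} {\em The upper bound.} Let $k=\max_T\kappa(G_T)$. For each $T$, choose $k$ moral DAGs on $G_T$, with repetitions allowed, whose union is strongly connected. Form the $j$-th DAG on $V$ from the $j$-th DAG of each block and the arrows of $\cP$ between blocks. It is acyclic. Since every vertex of $\pi_T$ is adjacent to every vertex of $T$, its immoralities use only arrows between blocks. They are therefore the immoralities of the members of $\cP$, and the new DAG lies in the same class. The new family has the same blocks as $\cP$ and the same arrows between them. By (b), it defines the same two classes of laws.

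\medskip
{\bf (d)} {\em The lower bound.} Let $\cP'$ define the same laws as $\cP$, in either of the two senses. Let $W$ be closed in every member of $\cP'$, and take $\p\in\cP$ and $\p'\in\cP'$. The table $\bp_W$ of \eqref{pW} is $\cP'$-Dirichlet, so it has parameter independence for the pair $\{\p,\p'\}$. By (b) applied to this pair, and by \eqref{hd}, the total of $\alpha^{\p',v}$ is constant as $v$ runs over a block of the pair. This total is $2$ on $W$ and $1$ elsewhere, so $W$ is a union of blocks of the pair. The edges between $W$ and $V\setminus W$ then have the same direction in $\p$ as in $\p'$, and $W$ is closed in $\p$.

By symmetry, a set is closed in all the members of $\cP$ if and only if it is closed in all the members of $\cP'$. Two vertices lie in the same block exactly when they belong to the same such sets. So $\cP$ and $\cP'$ have the same blocks. The restrictions of $\cP'$ to a block $T$ are then moral DAGs on $G_T$ with a strongly connected union, and Proposition \ref{crit} gives $|\cP'|\ge\kappa(G_T)$. \qed

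\end{document}
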